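# The Cost of Starting Point Invariance: Passes and Memory for Cyclic Linear Hidden Markov Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Linear Hidden Markov Model with $n$ states scores a sequence in one pass, keeping $O(n)$ numbers. To remove the dependence on the starting point, Palazón, Marzal and Vilar score all $n$ cyclic shifts of the model with a recursion of logarithmic depth. We show that this depth is nearly optimal for algorithms that read the sequence from left to right with near-linear memory. For $p$ up to order $\log n/\log\log n$, computing the $n$ scores in $p$ passes requires $\Omega(n^{1+1/p}/p^7)$ bits, even with randomisation and unlimited time. The bound holds for an explicit model over six symbols and sequences of length $n^{O(p)}$. A deterministic algorithm with $O(n^{1+1/p})$ words attains the exponent. For the best score alone we prove the weaker exponent $1+1/(2^p-1)$, which still excludes a constant number of passes with near-linear memory.

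**Keywords:** Cyclic Sequences, Hidden Markov Models, Streaming Lower Bounds, Monge Matrices.

## 1 Introduction

A closed contour has no first point, so a shape classifier should not depend on where the contour is cut. Palazón, Marzal and Vilar [1] achieve this with Cyclic Linear Hidden Markov Models (CLHMMs). For a model with $n$ states and a sequence of length $m$, they compute one score for each starting state and keep the best. We call these $n$ scores the *profile*. By adapting Maes' Divide and Conquer method [2], they obtain it in $O(mn\log n)$ time.

Usually $n$ is much smaller than $m$. The conventional Viterbi score benefits from this: it is computed in one pass, with one column of the trellis in memory. The cyclic method, run level by level, needs about $\log n$ passes. Running a separate Viterbi computation for each starting state needs one pass, but about $n^2$ numbers.

Can we have both few passes and little memory? We show that we cannot. For a fixed number $p$ of left-to-right passes, the worst-case memory is as follows, up to logarithmic factors.

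| Quantity | Necessary | Sufficient |
|---|---|---|
| Profile | $n^{1+1/p}$ | $n^{1+1/p}$ |
| Best score | $n^{1+1/(2^p-1)}$ | $n^{1+1/p}$ |

With near-linear memory, the profile takes $\Theta(\log n/\log\log n)$ passes, and the best score takes at least $(1-o(1))\log\log n$. The lower bounds are unconditional and place no restriction on the operations used. They concern passes and memory, not time with random access.

We know of no earlier superlinear multi-pass bound for cyclic alignment. Guruswami and Onak [3] prove bounds of the form $n^{1+\Omega(1/p)}$ for shortest paths in general graphs. Their instances use paths that cross freely, which a planar trellis does not allow. For planar graphs, Eisenstat and Klein [4] give a decision tree bound for multiple-source shortest paths. For dynamic programs of bounded width, Nye [5] gives a one-pass memory bound that is linear in the width.

Several of our tools come from earlier work. Hiding a pointer in a set intersection is due to Assadi, Chen and Khanna [6], and we analyse it with the method of Bar-Yossef et al. [7]. Nesting many instances, of which a later player selects a group, follows the hierarchical embeddings of Assadi et al. [8]. They obtain the exponent $1+1/(2^p-1)$ for maximal independent sets. Tilting instances to preserve convexity was used for linear programming in [9]. Our algorithm uses weighted Voronoi diagrams, as Cabello [10] does in planar graphs. The main new step is to nest instances without violating the non-crossing property, in a way that gives the exact exponent.

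Section 2 states the problem and Section 3 gives the algorithm. Section 4 shows that a fixed CLHMM can multiply Monge matrices. Section 5 analyses a communication game, and Section 6 derives the lower bounds. Conclusions follow in Section 7.

## 2 Cyclic Linear HMMs and Passes

We write $[k]=\{0,\dots,k-1\}$ and take logarithms in base 2. A CLHMM $\lambda$ has emitting states $0,\dots,n-1$, numbered modulo $n$. State $i$ emits $v$ with probability $b_i(v)$. It then stays with probability $a_{ii}$ or advances with probability $a_{i,i+1}=1-a_{ii}$.

Let $x=x_1\dots x_m$, with $m\ge n$. The *extended trellis* has nodes $(i,t)$ for $0\le i\le 2n$ and $0\le t\le m$. For $i'\in\{i,i+1\}$, the edge from $(i,t-1)$ to $(i',t)$ has cost
$$c_t(i,i')=-\log\bigl(b_i(x_t)\,a_{ii'}\bigr).$$

**Definition 1.** For $r\in[n]$, a *cyclic alignment starting at $r$* is a path from $(r,0)$ to $(r+n,m)$. Let $f(r)$ be the minimum cost of such a path. The *profile* is $(f(0),\dots,f(n-1))$.

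In the notation of [1], $2^{-f(r)}=\max\bigl(P(x|\sigma^r(\lambda)),P(x|\iota^r(\lambda))\bigr)$. Theorem 1 of [1] says that the cyclic Viterbi score is $2^{-\min_r f(r)}$.

**Definition 2.** A *$p$-pass algorithm with $S$ bits* reads $x$ from left to right $p$ times and keeps at most $S$ bits between symbols. It has free access to $\lambda$, to $m$, to its current pass and position, and to a random string. Its answer is obtained from its final memory and must be correct with probability at least $2/3$.

**Problem 1.** How large must $S$ be to compute the profile, or its minimum, in $p$ passes?

A matrix $M$ is *Monge* if $M(a,b)-M(a',b)$ is non-decreasing in $b$ whenever $a<a'$. Equivalently, every *mixed difference*
$$M(a,b)+M(a+1,b+1)-M(a,b+1)-M(a+1,b)$$
is at most zero.

## 3 Computing the Profile in $p$ Passes

In this section, edge costs are infinite or integers in $[0,W]$, with $W\ge1$, as in a fixed-point implementation. A word has $O(\log(mW))$ bits.

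Replace infinite costs by $W'=mW+1$. For $0\le r\le n$ and $0\le i\le 2n$, define
$$D_0(r,i)=W'|i-r|,\qquad D_t(r,i)=\min_u\bigl(D_{t-1}(r,u)+c_t(u,i)\bigr),$$
where $u$ ranges over the predecessors $i$ and, if $i>0$, $i-1$. Then $f(r)=D_m(r,r+n)$ if this value is below $W'$, and $f(r)=\infty$ otherwise.

Every $D_t$ is Monge. This is clear for $t=0$. For $r<r'$ and $i<i'$, let $u$ be an optimal predecessor for $(r,i')$ and $u'$ one for $(r',i)$. Since $u'\le u$, the Monge property of $D_{t-1}$ lets us exchange them, which gives
$$D_t(r,i)+D_t(r',i')\le D_t(r,i')+D_t(r',i).$$

Maes' recursion confines each new alignment between two stored ones. We will recover suitable borders during the pass, from one number per alignment.

**Definition 3.** Given *pivots* $0=r_0<\dots<r_K=n$ and *offsets* $\phi_0,\dots,\phi_K$, let
$$F_{j,t}(i)=\phi_j+D_t(r_j,i),\qquad V_t(i)=\min_jF_{j,t}(i).$$
The *cell* $C_j(t)$ is the set of $i$ with $F_{j,t}(i)=V_t(i)$. The offsets are *valid* if $r_j+n\in C_j(m)$ for all $j$.

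**Lemma 1.** Suppose that valid offsets are given, together with at most $k+1$ sources in each gap $[r_j,r_{j+1}]$. One pass with $O(kn)$ words and $O(kmn)$ time computes $D_m(s,r+n)$ for each source $s$ and every $r$ in its gap.

*Proof.* By the recurrence, $i\in C_j(t)$ if and only if some predecessor $u\in C_j(t-1)$ satisfies
$$V_{t-1}(u)+c_t(u,i)=V_t(i).\tag{1}$$
Validity therefore implies that no cell is ever empty.

For $j<l$, the function $F_{j,t}-F_{l,t}$ is non-decreasing. Thus each cell is an intersection of half-lines, and so an interval $[y_j,z_j]$. Also, if $i\le i'$, $i\in C_l$ and $i'\in C_j$, then both points belong to both cells. Hence $y_j$ and $z_j$ are non-decreasing in $j$. Since the cells cover the column, the *window* $C_j\cup C_{j+1}$ equals $[y_j,z_{j+1}]$.

We maintain $V_t$ by the Viterbi recurrence. By (1), a cell $[y,z]$ is followed by one that contains $[y+1,z]$ and lies in $[y,z+1]$. Each cell is thus updated in constant time.

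For a source $s$ in gap $j$, we maintain $D_t(s,\cdot)$ on the window only. To see that this suffices, take $i$ in the new window and a predecessor $u$ in the old window that satisfies (1). Suppose that the other predecessor lies outside the old window. If it is $u-1$, then $u=y_j\in C_j(t-1)$, so $u$ is optimal for $r_j$. By the Monge property it is also optimal for $s\ge r_j$. If it is $u+1$, then $u=z_{j+1}$, and the symmetric argument applies with $r_{j+1}\ge s$.

Windows may overlap heavily, so we store $D_t(s,i)$ only for $i\in[y_j,y_{j+1}]\cup[z_j,z_{j+1}]$. The lengths of these intervals sum to $O(n)$ over all $j$. Any other $i$ in the window satisfies $y_{j+1}<i<z_j$. Then $i$ and $z_j$ lie in both cells, so $D_t(r_j,\cdot)-D_t(r_{j+1},\cdot)$ has the same value at both. This function is the sum of the non-decreasing functions $D_t(r_j,\cdot)-D_t(s,\cdot)$ and $D_t(s,\cdot)-D_t(r_{j+1},\cdot)$. Each of them must therefore agree at $i$ and $z_j$, and
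$$D_t(s,i)=D_t(s,z_j)+V_t(i)-V_t(z_j).$$

Every required value is thus available in constant time. Initialisation takes $O(n^2+kn)$ time, and each symbol takes $O(kn)$. By validity, the final window contains $[r_j+n,r_{j+1}+n]$. ∎

**Theorem 1.** Let $k=\lceil n^{1/p}\rceil$. The profile can be computed deterministically in $p$ passes, with $O(kn)$ words and $O(pkmn)$ time.

*Proof.* Start with the gap $[0,n]$. Each pass divides every gap into at most $k$ nearly equal parts and uses their endpoints $s_0<s_1<\cdots$ as sources. The first pass runs at most $k+1$ full recurrences, and later passes use Lemma 1.

The sources become the next pivots, with $\phi_0=0$ and
$$\phi_{l+1}=\phi_l+D_m(s_l,s_l+n)-D_m(s_{l+1},s_l+n).$$
The non-decreasing function $F_{l,m}-F_{l+1,m}$ then vanishes at $s_l+n$. At $s_j+n$ it is non-negative for $l<j$ and non-positive for $l\ge j$. Hence $F_{j,m}$ is minimal there, and the offsets are valid. After $p$ passes every gap has length one. ∎

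In particular, $p=\lceil\log n\rceil$ gives the running time of [1] with $O(n)$ words.

## 4 A Cyclic Linear HMM for Monge Matrices

**Definition 4.** A *chain* is a sequence of integer Monge matrices $M_1,\dots,M_\ell$, where $M_\tau$ has dimensions $d_{\tau-1}\times d_\tau$. A *route* is a sequence of indices $a_\tau\in[d_\tau]$, and its cost is $\sum_\tau M_\tau(a_{\tau-1},a_\tau)$. The *product* $M^*(a,b)$ is the minimum cost of a route from $a$ to $b$. The chain is *closed* if $d_\ell=d_0$. Its *size* is $d_0+\dots+d_{\ell-1}$.

We now define the model $\lambda_n$ for $n=4N$. State $4g$ is called *lane* $g$. For $1\le g\le N$, *gate* $g$ leads from lane $g-1$ to lane $g$. It consists of a *door* $4g-3$, a *room* $4g-2$ and another door $4g-1$. Five symbols have the following penalties.

| Symbol | Lane | Door | Room of gate $g$ |
|---|---|---|---|
| $o$ | 0 | 0 | 0 |
| $e$ | 0 | $\infty$ | $\infty$ |
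| $\alpha$ | 0 | $\infty$ | $g^2$ |
| $\beta$ | 0 | $\infty$ | $-g$ |
| $\gamma$ | 0 | $\infty$ | 1 |

Each is emitted with probability $2^{-N-3-\text{penalty}}\le1/8$. A sixth symbol, which we never use, takes the remaining probability. All transitions have probability $1/2$. The cost of an alignment is therefore $m(N+4)$ plus its total penalty.

**Lemma 2.** Fix $B\ge1$ and the dimensions of a closed chain of length $\ell\ge2$ and size at most $N$. Every such chain with entries in $[-B,B]$ can be encoded as a sequence $x=e\,x^{(1)}\cdots x^{(\ell)}$ of length $O(BN^6)$ with these properties:

1. The word $x^{(\tau)}$ has a fixed length and depends only on $M_\tau$.
2. Under $\lambda_n$, $f(4a)=M^*(a,a)+c_0$ for $a\in[d_0]$, where $c_0$ does not depend on the entries.
3. Every other entry of the profile is larger than all of these.

*Proof.* Repeat the last column of $M_1$ and the last row of $M_2$ until the size is $N$. Subtract $B$ from all entries, so that they lie in $[-2B,0]$.

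Put $Z=4BN^2+1$. To *open gate $g$ with toll $c$*, where $|c|\le2B$, we write
$$o\;\alpha^{Z}\,\beta^{2Zg}\,\gamma^{Zg^2+c}\;o\;e.$$
The preceding symbol is $e$, so an alignment of finite cost is in a lane before this word. It can be in a door only at the two symbols $o$, and it must finish in a lane. Hence it either stays in its lane with penalty zero, or crosses the next gate $g'$ with penalty $Z(g'-g)^2+c$.

Call an alignment *proper* if it has finite cost and always has $g'=g$. We will use at most $N^2$ openings. A proper alignment then has penalty at most $2BN^2$, and any other has penalty at least $Z-2BN^2>2BN^2$.

Divide the lanes into consecutive layers of sizes $d_0,\dots,d_{\ell-1}$. Layer $\ell$ is layer 0, one turn later. Let $M=M_\tau$ have dimensions $d\times d'$. Number the lanes of layers $\tau-1$ and $\tau$ locally from $0$ to $d+d'-1$, and the gates between them from $1$ to $d+d'-1$.

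The word $x^{(\tau)}$ consists of *sweeps* $b=d'-1,\dots,0$, followed by enough copies of $e$ to reach a fixed length. Sweep $b$ opens gates $i=1,\dots,d+b$ in order, with toll
$$\begin{cases}M(i-1,b)-M(i,b),& i<d,\\ 0,& d\le i<d+b,\\ M(d-1,b),& i=d+b.\end{cases}$$
In total there are at most $N^2$ openings, each of length $O(BN^4)$.

Successive tolls of a gate within $x^{(\tau)}$ never increase. For $i<d$ this is the Monge property, and for $i\ge d$ it follows from $M\le0$. A proper path from lane $a<d$ to lane $d+b$ must finish moving by the end of sweep $b$, which contains the last opening of gate $d+b$. It therefore pays at least the tolls of sweep $b$, and these sum to $M(a,b)$. Waiting for that sweep attains this amount.

A proper cyclic alignment crosses all gates once, in cyclic order. The gate entering layer $\tau$ is opened only in $x^{(\tau)}$. Thus the alignment starts in layer 0 and is in layer $\tau$ after $x^{(\tau)}$. Minimising over its lanes at these moments gives $M^*(a,a)$, up to the constant we subtracted. ∎

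## 5 Pointer Trees

Consider a tree of depth $p$. A node $v$ at depth $j-1$ has children $(v,i,h)$, for $i\in[k_j]$ and $h\in[q_j]$, and a *pointer* $h_v\in[q_j]$. The root is *active*, and the active children of an active node $v$ are the $k_j$ nodes $(v,i,h_v)$. There are $K_j=k_1\cdots k_j$ active nodes at depth $j$, with $K_0=1$.

Each leaf has two bits $X_v,Y_v$. The task is to decide whether some active leaf has $X_v=Y_v=1$.

Team $j$ holds the data at depth $j$. Team $p$ has two players, one with the bits $X_v$ and one with the bits $Y_v$. For $j<p$ there are two versions.

- In the *open game*, team $j$ is one player, who knows the pointers at depth $j$. We set $w_j=1$.
- In the *hidden game*, its two players hold vectors $X_v$ and $Y_v$ in $\{0,1\}^{w_j}$, respectively, where $q_{j+1}$ divides $w_j$. The vectors have exactly one common 1, at position $u_v\in[w_j]$. The pointer is $h_v=h(u_v)$, where $h(u)=\lfloor uq_{j+1}/w_j\rfloor$.

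In both games, $w_p=1$. A protocol has $p$ rounds. In each round, the players of teams $p,p-1,\dots,0$ write messages of fixed lengths on a common blackboard, in that order.

For a deterministic protocol, the inputs that produce a given prefix of the transcript form a product set, with one factor per player. This is the *rectangle property*. We extend protocols arbitrarily to inputs that violate the promise.

We use the Hellinger distance, defined by $H^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$, and the following standard facts [7].

- $H$ is a metric, and $H^2$ is jointly convex.
- The squared total variation distance is at most $2H^2$.
- If a fair bit selects a sample from $P$ or from $Q$, the mutual information between the bit and the sample is at least $H^2(P,Q)$.

Let $\nu$ give probabilities $1/2,1/4,1/4$ to the pairs $00,01,10$. The next lemma is the disjointness argument of [7], in the form that we need.

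**Lemma 3.** Let two players hold $X,Y\in\{0,1\}^U$, and let the other inputs be independent of $(X,Y)$. Let $\Pi$ be a transcript prefix of at most $C$ bits in a deterministic protocol. For $T\subseteq U$, let $P_T$ be its law when $(X_u,Y_u)=11$ on $T$ and the remaining pairs are independent with law $\nu$. Then
$$\sum_{u\notin T}H^2(P_T,P_{T\cup\{u\}})\le10C.$$

*Proof.* Generate each pair outside $T$ with a fair coin $\xi_u$ that chooses one of its bits. The chosen bit is uniform and the other is zero. Given $\xi$, all bits are independent, so
$$C\ge I(X,Y;\Pi\mid\xi)\ge\sum_{u\notin T}I(X_u,Y_u;\Pi\mid\xi).$$

Fix $u$ and all coins except $\xi_u$. Let $Q_{ab}$ be the law of $\Pi$ when $(X_u,Y_u)=ab$. Put $s=H(Q_{00},Q_{10})$ and $s'=H(Q_{00},Q_{01})$. Under this conditioning, the information term for $u$ is at least $(s^2+s'^2)/2$.

By the rectangle property, $Q_{00}(\pi)Q_{11}(\pi)=Q_{01}(\pi)Q_{10}(\pi)$. Hence
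$$H(Q_{00},Q_{11})=H(Q_{01},Q_{10})\le s+s'.$$
The distances from $Q_{10}$ and $Q_{01}$ to $Q_{11}$ are then at most $2s+s'$ and $s+2s'$. All three squared distances are at most $5(s^2+s'^2)$. Averaging and using convexity gives
$$H^2(P_T,P_{T\cup\{u\}})\le10\,I(X_u,Y_u;\Pi\mid\xi).\qquad∎$$

The idea of the next proof is that a team must speak before it knows which of its nodes matter. Each round then uncovers only one level of the tree.

**Lemma 4.** In either game, a randomised $p$-round protocol with error at most $1/3$ writes a total of
$$C\ge\frac{\min_{1\le j\le p}K_jq_jw_j}{720p^2}$$
bits.

*Proof.* In the distribution NO, the open pointers or hidden positions $u_v$ are independent and uniform. All other pairs of bits, including those at the leaves, are independent with law $\nu$. Choose independent uniform $i_j\in[k_j]$. Let $v_0$ be the root and $v_j=(v_{j-1},i_j,h_{v_{j-1}})$. The distribution YES is obtained by changing the pair at $v_p$ to $11$.

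Fix the random string so that the rejection probabilities under NO and YES differ by at least $1/3$ in the correct direction. Probabilities below refer to NO unless stated otherwise.

The teams have independent inputs. By the rectangle property, these remain independent given any transcript prefix, and the conditional law of a team's input changes only when that team writes.

Let $\Pi_0$ be empty, and let $\Pi_j$ be the transcript up to the end of team $j$'s turn in round $j$. For a node $v$ at depth $j$, we define $\kappa_v\in[0,1]$ as a function of $\Pi_j$.

- If $j<p$, it is the total variation distance between the law of $h_v$ given $\Pi_j$ and the uniform law.
- If $j=p$, it is $\max(0,1-\Lambda_v)$. Here $\Lambda_v=P_{\{v\}}(\Pi_p)/P_\emptyset(\Pi_p)$, in the notation of Lemma 3 for team $p$.

*Step 1: few nodes are revealed.* We claim that
$$\mathbb E\sum_{v\text{ at depth }j}\kappa_v^2\le80C/w_j.\tag{2}$$

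For open pointers, independence gives $\sum_vI(h_v;\Pi_j)\le C$, and (2) follows from Pinsker's inequality.

For leaves, $\kappa_v^2\le4(1-\sqrt{\Lambda_v})^2$. Thus $\mathbb E\kappa_v^2\le8H^2(P_\emptyset,P_{\{v\}})$, and Lemma 3 applies.

For hidden pointers, put $w=w_j$. Let $P$ be the law of $\Pi_j$, and $P^v_u$ its law given $u_v=u$. Let $P^v_{uu'}$ be its law when the vectors at $v$ have $11$ at both $u$ and $u'$, and independent pairs of law $\nu$ elsewhere. Apply Lemma 3 with $T$ the set of hidden positions at depth $j$, and average over $T$. Convexity gives
$$\sum_v\frac1w\sum_{u,u'}H^2(P^v_u,P^v_{uu'})\le10C.$$
Since $P^v_{uu'}=P^v_{u'u}$, the triangle inequality bounds the same sum of $H^2(P^v_u,P^v_{u'})$ by $40C$. As $P$ is the average of the $P^v_{u'}$, we get
$$\sum_v\frac1w\sum_uH^2(P^v_u,P)\le40C/w.$$
By Bayes' rule, the term for $v$ is the expected squared Hellinger distance between the law of $u_v$ given $\Pi_j$ and the uniform law. Since $h_v$ is a function of $u_v$, (2) follows.

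*Step 2: the random path stays hidden.* Put $\varepsilon_j=\mathbb E\kappa_{v_j}$, so that $\varepsilon_0=0$. Condition on $\Pi_j$ and let $\rho(v)=\Pr[v_{j-1}=v\mid\Pi_j]$. The node $v$ determines $i_1,\dots,i_{j-1}$, which are independent of the transcript. Hence $\rho(v)\le1/K_{j-1}$.

The node $v_{j-1}$ depends only on those indices and on teams $0,\dots,j-2$. Moreover, team $j-1$ has not written since the end of $\Pi_{j-1}$. Given also $v_{j-1}=v$, the law of $h_v$ is therefore still at distance $\kappa_v$ from uniform. Thus
$$\mathbb E[\kappa_{v_j}\mid\Pi_j]\le\sum_v\rho(v)\kappa_v+\sum_v\ \sum_{v'\text{ child of }v}\frac{\rho(v)}{k_jq_j}\,\kappa_{v'}.$$
The last term is an average with weights at most $1/(K_jq_j)$. By Cauchy–Schwarz it is at most $\bigl(\sum_{v'}\kappa_{v'}^2/(K_jq_j)\bigr)^{1/2}$. Taking expectations and using Jensen's inequality and (2),
$$\varepsilon_j\le\varepsilon_{j-1}+\sqrt{80C/(K_jq_jw_j)}.\tag{3}$$

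*Step 3: the answer stays hidden.* Team $p$ writes nothing after $\Pi_p$, and $v_p$ does not depend on its input. For every complete transcript $\pi$ that is possible under NO, the rectangle property gives
$$\Pr\nolimits_{\rm YES}[\pi,\ v_p=v]=\Lambda_v\cdot\Pr\nolimits_{\rm NO}[\pi,\ v_p=v].$$
Summing over $v$ and over rejecting transcripts shows that $1/3\le\varepsilon_p$. The lemma follows by summing (3). ∎

## 6 Lower Bounds for Cyclic Linear HMMs

We now turn the games into chains. The difficulty is to place $kq$ chains in little more than the width of $k$, while keeping every matrix Monge. We put chain $(i,h)$ on the straight line with origin $i$ and slope $h$.

Let $M^{i,h}$, for $i\in[k]$ and $h\in[q]$, be chains with common dimensions $d_0,\dots,d_\ell$ and entries in $[-B,B]$, for an integer $B\ge1$. Their *superposition* has indices $(J,a)$ in layer $\tau$, in lexicographic order. Here $a\in[d_\tau]$, and the block $J$ ranges over $[k]$ for $\tau=0$ and over $[k+\ell q]$ otherwise.

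Assume that $\ell$ and all resulting dimensions are at most $N$. Put $R=4B$ and $Q=12BN^3$, and define
$$M_\tau\bigl((J,a),(J',a')\bigr)=Q(J'-J)^2+R(J'-J)(a'-a)+G.\tag{4}$$
Here $G=M^{i,h}_\tau(a,a')$ if $J=i+(\tau-1)h$ and $J'=i+\tau h$ for some $(i,h)\in[k]\times[q]$, which is then unique. Otherwise $G=0$.

**Lemma 5.** The matrices (4) are Monge. Moreover, fix $h\in[q]$ and write the cost of a route from $(i,a)$ to $(J,a')$ as
$$2Qh(J-i)-\ell Qh^2+\Delta.\tag{5}$$
If the route is *straight*, meaning that its block in layer $\tau$ is $i+\tau h$ for all $\tau$, then $\Delta$ is $Rh(a'-a)$ plus the cost of the corresponding route in $M^{i,h}$. Every other route has a larger $\Delta$ than every straight one.

*Proof.* Consider two adjacent rows and two adjacent columns. If neither pair crosses a block boundary, the mixed difference is that of $G$, which is non-positive. Otherwise $G$ contributes at most $4B$. If exactly one pair crosses, the other terms contribute $-R=-4B$. If both cross, they contribute at most $-2Q+2RN\le-4B$.

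For a route with blocks $J_0=i,\dots,J_\ell=J$, the first terms of (4) sum to
$$2Qh(J-i)-\ell Qh^2+Q\sum_\tau(J_\tau-J_{\tau-1}-h)^2.$$
The last term is zero for a straight route and at least $Q$ for any other. The remaining terms of (4) total at most $5BN^3<Q/2$ in absolute value. On a straight route, the terms containing $R$ telescope to $Rh(a'-a)$. ∎

**Lemma 6.** Suppose that $k_j=2p^2q_j$ for all $j$, that $w_j\le K_p/K_j$, and that $12pK_p\le N$. Either game can be encoded as a closed chain of size at most $N$, with entries of magnitude $N^{O(p)}$. There is one matrix per player, in speaking order, and it depends only on that player's input. The diagonal of the product lists the numbers $2-X_v-Y_v$ for the active leaves, exactly in the open game and modulo 4 in the hidden game.

*Proof.* We build a chain for every node, from the leaves upwards. A leaf gets the two $1\times1$ matrices $(1-X_v)$ and $(1-Y_v)$.

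For an internal node $v$, superpose the chains of its children. Let $\ell$ be their length, and let $B$ bound their entries over all inputs. Every route in the superposition has cost of magnitude at most $17BN^6$. Put $\Gamma=100BN^6$.

*Open game.* The children's chains are closed, with $d_0=d_\ell=d$. Number the last layer by $y=Jd+a'$ and the first by $z=id+a$. Append the Monge matrix
$$A(y,z)=\Gamma\,(y-z-\ell h_vd)^2-\ell Qh_v^2.$$
An optimal route from $z$ to $z$ makes the square vanish, so $J=i+\ell h_v$ and $a'=a$. By (5) with $h=h_v$, its total cost is $\Delta$. Lemma 5 shows that the diagonal entry at $(i,a)$ equals the diagonal entry at $a$ for the child $(v,i,h_v)$.

*Hidden game.* The children's chains end in a single column, so the last layer is indexed by $J$ alone. Append
$$A(J,u)=-2Q\,h(u)J+\Gamma\,(1-X_v(u)),\qquad A'(u,0)=\Gamma\,(1-Y_v(u)).$$
The first is Monge because $h(u)$ is non-decreasing, and the second has one column. By the choice of $\Gamma$, an optimal route uses $u=u_v$. By (5), its cost from $(i,a)$ is
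$$-2Qh_vi-\ell Qh_v^2+\Delta.$$
The optimal route is therefore straight with slope $h_v$. Since 4 divides $Q$ and $R$, its cost is congruent modulo 4 to entry $a$ of the product for the child $(v,i,h_v)$. At the root, close the chain by repeating its final column $K_p$ times.

In both games, induction gives the claimed diagonal. Superposition only combines matrices of the same player, and each level multiplies the bound on the entries by $N^{O(1)}$.

Finally, every superposition has $\ell\le2p$, so it uses at most $k_j+2pq_j=k_j(1+1/p)$ blocks. By induction, the dimensions for a node at depth $j$ are at most $(1+1/p)^{p-j}K_p/K_j\le3K_p$. There are at most $2p+2$ matrices, so the size is at most $12pK_p\le N$. ∎

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $n$ be a multiple of 4 and let $p\ge1$. Put $\eta=p$ for the task of computing the profile, and $\eta=2^p-1$ for the task of computing its minimum. Suppose that $n\ge(100\eta^3)^\eta$. Then, for some $m=n^{O(p)}$, every $p$-pass algorithm that solves the task for $\lambda_n$ on sequences of length $m$ uses
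$$S\ge c\,\frac{n^{1+1/\eta}}{p^7}$$
bits. This remains true if each cost may be reported with additive error $n$.

*Proof.* Let $q$ be the largest integer such that $k=2p^2q$ satisfies $48pk^\eta\le n$. Since $p\le\eta$ and $48p\le50^\eta$, the hypothesis gives $q\ge\eta$. Maximality and $(1+1/q)^\eta<3$ then give
$$k^\eta\ge\frac n{144p},\qquad q\ge\frac{n^{1/\eta}}{200p^2}.\tag{6}$$

For the profile, use the hidden game with $k_j=k$ and $w_j=k^{p-j}$. For the minimum, use the open game with $k_j=k^{2^{p-j}}$. In both cases put $q_j=k_j/(2p^2)$. Then
$$K_p=k^\eta,\qquad K_jq_jw_j=k^\eta q\quad(1\le j\le p),$$
and Lemma 6 applies with $N=n/4$.

Multiply the chain by $3n$ and encode it by Lemma 2. The sequence has length $n^{O(p)}$, and each player can construct its own part. The players simulate the algorithm in order, writing its memory on the blackboard after each part. This is a $p$-round protocol with $C\le(2p+2)pS\le4p^2S$ bits.

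Subtracting $c_0$ from a reported cost, dividing by $3n$ and rounding removes the permitted error. In the hidden game, the answer is yes exactly when one of the recovered diagonal entries is divisible by 4. In the open game, it is yes exactly when their minimum is zero. Lemma 4 now gives
$$4p^2S\ge\frac{k^\eta q}{720p^2},$$
and (6) completes the proof. ∎

The sequences are long only because tolls are written in unary. We may instead add versions of $\alpha,\beta,\gamma$ whose penalties are multiplied by powers of two, and lower all emission probabilities by a common factor. An opening then takes $O(p\log n)$ symbols. The same bounds thus hold for a model with $O(p\log n)$ symbols and $m=O(pn^2\log n)$.

**Corollary 1.** Fix $b\ge3$. Allow $n\log^bm$ bits of memory, and consider instances whose finite edge costs are integers bounded by $m^{O(1)}$. In the worst case, $\Theta(\log n/\log\log n)$ passes are necessary and sufficient for the profile. The Viterbi score needs at least $(1-o(1))\log\log n$ passes.

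*Proof.* Theorem 1 with $p=\lceil\log n/\log\log n\rceil$ uses $O(n\log n\log m)$ bits.

For the lower bounds, take the largest $p$ for which
$$\eta\le\frac{\log n}{(2b+8)\log\log n}.$$
For large $n$, Theorem 2 applies and requires $\Omega(n\log^{2b+1}n)$ bits. Its instances have $\log m=O(\log^2n)$, so only $O(n\log^{2b}n)$ bits are available. Substituting $\eta=p$ and $\eta=2^p-1$ gives the two claims. ∎

## 7 Conclusions

We have determined the exponent of the memory needed to score all cyclic shifts of a Linear HMM in $p$ left-to-right passes. It is $1+1/p$, and a version of Maes' recursion attains it. With near-linear memory, the logarithmic number of passes in [1] can be reduced by a factor of order $\log\log n$, and no further.

For the Viterbi score alone, our exponent is tight for one pass, but a gap remains for more. With near-linear memory, the number of passes lies between $(1-o(1))\log\log n$ and $O(\log n/\log\log n)$. The hidden game does not close this gap, because its optimal alignments all meet at one node, and knowing that node makes their minimum easy to find.

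## References

1. Palazón, V., Marzal, A., Vilar, J.M.: Cyclic linear hidden Markov models for shape classification. In: PSIVT (2007)
2. Maes, M.: On a cyclic string-to-string correction problem. Information Processing Letters 35, 73–78 (1990)
3. Guruswami, V., Onak, K.: Superlinear lower bounds for multipass graph processing. arXiv:1212.6925
4. Eisenstat, D., Klein, P.N.: Linear-time algorithms for max flow and multiple-source shortest paths in unit-weight planar graphs. In: STOC (2013)
5. Nye, L.: Universal Hirschberg for width bounded dynamic programs. arXiv:2512.10132
6. Assadi, S., Chen, Y., Khanna, S.: Polynomial pass lower bounds for graph streaming algorithms. In: STOC (2019). arXiv:1904.04720
7. Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. Journal of Computer and System Sciences 68, 702–732 (2004)
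8. Assadi, S., Konrad, C., Naidu, K.K., Sundaresan, J.: O(log log n) passes is optimal for semi-streaming maximal independent set. In: STOC (2024). arXiv:2312.13178
9. Assadi, S., Karpov, N., Zhang, Q.: Distributed and streaming linear programming in low dimensions. In: PODS (2019)
10. Cabello, S.: Subquadratic algorithms for the diameter and the sum of pairwise distances in planar graphs. In: SODA (2017)
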